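# A sharp criterion on the clock for product formulas and optimal control with maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an evolution inclusion in a separable Hilbert space in which controlled maximal monotone operators act on one state with two clocks, $dt$ and $d\rho$. The operators depend semicontinuously on time and control. They are dominated by a convex energy, with affinely dense domain, for which the uncontrolled part is coercive. We characterize the continuous nondecreasing functions $\rho$ for which all such systems are well posed and are approximated by products of resolvents taken in any order with the right asymptotic allocation of time. The condition is that a one-sided maximal function of every nonzero singular measure is not integrable. It holds if $\rho$ is absolutely continuous with exponentially integrable derivative, and fails if $\rho$ has a singular part. We deduce Trotter–Kato formulas with variable order or variable steps and, under the same condition, the existence of relaxed optimal controls for systems with Lipschitz integral perturbations.

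*2020 Mathematics Subject Classification.* Primary 34G25; Secondary 47H05, 47H20, 49J27.

*Key words and phrases.* Differential inclusion, maximal monotone operator, product formula, maximal function, integral perturbation, optimal solution.

## 1. Introduction and background material

The starting point of this paper is the work of Abdi and Saïdi [1] on two coupled differential inclusions over $I:=[0,T]$. One runs on the clock $dt$ and the other on a clock $d\rho$, where $\rho$ is continuous and nondecreasing with $\rho(0)=0$. In [1], each operator acts on its own component, has a minimal section of linear growth, and has a relatively ball-compact domain. The components interact only through single-valued perturbations, and control in the operators is treated when both clocks are $dt$.

We ask which clocks can be combined with $dt$ when the interaction takes place in the operators themselves. The state $u$, which may be a pair, then obeys

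$$
-du\in Au\,dt+B(t,y_1(t))u\,d\rho+B(t,y_2(t))u\,dt,\qquad u(0)=u_0, \tag{1.1}
$$

with measurable controls $y_1,y_2$. Put $\lambda(t)=t+\rho(t)$. For a finite positive measure $\mu$ on $]0,T]$, set

$$
M\mu(s)=\sup_{s<t\le T}\frac{\mu(]s,t])}{\lambda(t)-\lambda(s)}\quad(0\le s<T),\qquad M\mu(T)=0 .
$$

The answer is the following condition, in which "singular" refers to the Lebesgue measure:

$$
\int_0^T M\mu(s)\,ds=+\infty\quad\text{for every nonzero singular measure }\mu. \tag{C}
$$

Our first result, Theorem 2.1, concerns the systems described by hypotheses $(H_1)$–$(H_4)$ below. In short, a convex energy with affinely dense domain dominates all the operators, and the uncontrolled part $A$ is coercive for it. Neither linear growth nor compactness in the state space is assumed. We prove that (C) is necessary and sufficient for each of two properties to hold for all these systems: unique solvability with continuous dependence on the relaxed control, and uniform convergence of every consistent sequence of resolvent products. Proposition 2.2 gives explicit tests. For instance, $\dot\rho(t)=\log^p(eT/(T-t))$, $p>0$, satisfies (C) exactly when $p\le1$.

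Our second topic is the Trotter–Kato formula. Kato [11] proved it for nonnegative self-adjoint operators, and Kato and Masuda [12] for convex functions. They need no density assumption, but use cyclic order and equal steps. The metric versions [7, 19] allow variable steps, keep the alternating order, and impose further assumptions. For accretive operators, variable steps can destroy a product formula [21]. Splitting of the dissipation instead of the energy is studied in [18].

Corollary 2.4 covers convex functions and several classes of non-potential operators. It permits any order of the factors if the common energy domain is affinely dense and the limiting time shares are bounded below. For cyclic resolvent products it permits any partitions, without density. For two fixed operators of these classes, with affinely dense common energy domain, Theorem 2.6 proves the formula for Muckenhoupt clocks. It also shows that the formula can fail, for two quadratic forms, whenever $d\rho$ is not equivalent to $dt$. The exact class of clocks for two *fixed* operators is not determined here.

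Time-dependent maximal monotone operators are usually handled through regularity in time; see [2, 15] and, for recent coupled and Volterra systems, [8, 10]. That theory allows moving constraints, which our hypotheses do not cover, so our results do not contain those of [1]. Measurable time dependence is classical under uniform growth and coercivity in a fixed space [17]. Relaxation of switching controls in lower-order terms is treated in [9].

Several ideas are borrowed. Our solutions are integral solutions in the spirit of Bénilan [4], and the function $L$ below is modeled on the saddle functions of Krauss [14]. Uniqueness by passing to the midpoint comes from parabolic variational inequalities [17]. Lemma 1.4 is a form of the rising sun argument, and Proposition 2.2 uses the reverse weak-type inequality familiar from [22]. The tests in that proposition parallel those for mappings of finite distortion [13, 16]. Loss of compactness along an orthonormal sequence appears in [3, 20].

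Section 2 contains the criterion and the product formulas. Section 3 adds integral perturbations and treats a minimization problem.

We now fix notation and recall some tools. Hilbert spaces are real and separable, measures are finite, positive and Borel, and $|E|$ is the Lebesgue measure of $E$. For a maximal monotone operator $B$, the resolvent $J^B_\tau=(I_H+\tau B)^{-1}$ is nonexpansive. If $P$ is the projection onto $\overline{\mathrm D(B)}$ and $S$ is the semigroup generated by $-B$, then $J^B_\tau x\to Px$ as $\tau\downarrow0$, and $(J^B_{\tau/l})^lPx\to S(\tau)Px$ as $l\to\infty$; see [6].

Convergence of measures on a compact metric space always means weak convergence. It is metrizable, and sets of bounded mass are relatively compact.

**Lemma 1.1** (see [5]). *Let $m_n\to m$ on a compact metric space $X$. If $g:X\to[-\infty,+\infty[$ is upper semicontinuous and $E$ is a Borel set with $m(\partial E)=0$, then $\limsup\int_Eg\,dm_n\le\int_Eg\,dm$. Every point of $\operatorname{supp}m$ is a limit of points of $\operatorname{supp}m_n$.*

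**Lemma 1.2** (Helly, Pólya). *A uniformly bounded sequence of monotone functions $p_n$ on $I$ has a pointwise convergent subsequence. If $p_n\to p$ pointwise, $t_n\to t$, and $p$ is continuous at $t$, then $p_n(t_n)\to p(t)$. In particular, the convergence is uniform when $p$ is continuous.*

**Lemma 1.3.** *Let $d_k,b_k,l_k\ge0$ satisfy $d_k\le(d_{k-1}^2+b_k)^{1/2}+l_k$ for $1\le k\le K$. Then $d_K\le d_0+(\sum b_k)^{1/2}+\sum l_k$.*

*Proof.* Use induction and the inequality $((x+\sqrt z)^2+b)^{1/2}\le x+(z+b)^{1/2}$ for $x,z,b\ge0$. □

**Lemma 1.4.** *Let $\mu$ be a probability measure with compact support $F\subset\,]0,T]$, and let $R_0=2/\lambda(\min F)$. For $q\in\,]0,1]$ and $R\ge R_0$, put*

$$
r(q)=\min\{t:\mu([0,t])\ge q\},\qquad a_R(q)=\inf_{q\le p\le1}\Big(\lambda(r(p))-\frac{p-q}{R}\Big).
$$

*Then:*

1. *$1/R_0\le a_R(q)\le\lambda(r(q))$, and $a_R(q)$ is nondecreasing in $R$;*
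2. *$\int_0^1g(a_R(q))\,dq\le R\int_{\mathbb R}g$ for every Borel function $g\ge0$;*
3. *the set $E_R=F\cup\{M\mu\ge R\}$ is closed, and $[a_R(q),\lambda(r(q))]\subset\lambda(E_R)$.*

*Proof.* Assertion (1) follows from the definition. The function $a_R(q)-q/R$ is nondecreasing. Hence the preimage under $a_R$ of an interval of length $l$ has measure at most $Rl$, which gives (2).

On a gap of $F$ with right endpoint $\beta\in F$, we have $M\mu(s)=\sup_{t\ge\beta}\mu([\beta,t])/(\lambda(t)-\lambda(s))$, which is continuous in $s$. Beyond $\max F$, $M\mu$ vanishes. So $E_R$ is closed.

If $a_R(q)<\lambda(s)<\lambda(r(q))$, then $\mu([0,s])<q$, and some $p\ge q$ satisfies

$$
R\big(\lambda(r(p))-\lambda(s)\big)<p-q\le\mu(]s,r(p)]).
$$

Thus $s\in E_R$. Since $r(q)\in F$ and $E_R$ is closed, (3) follows. □

## 2. Main result

An *admissible system* consists of a Hilbert space $H$, a compact metric space $Y$ with a measure $\nu$, maximal monotone operators $B(t,y)$ for $(t,y)\in I\times Y$, a proper lower semicontinuous convex function $\Phi:H\to[0,+\infty]$ with domain $D$, and a function $L:I\times Y\times H\times D\to[-\infty,+\infty[$. We require the following, for some $c\ge1$ and $v_0\in D$.

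$(H_1)$ For every $v\in D$, one has $\langle\xi,v-u\rangle\le L(t,y,u,v)$ whenever $\xi\in B(t,y)u$, and $L(t,y,v,v)\le0$. Moreover, $L$ is concave in $u$ and sequentially upper semicontinuous in $(t,y,u)$, where $H$ carries its weak topology.

$(H_2)$ $L(t,y,u,v)\le c\,(1+\|u\|^2+\Phi(v))$ for all $t,y,u,v$.

$(H_3)$ $\int_YL(t,y,u,v_0)\,d\nu(y)\le c\,(1+\|u\|^2)-\Phi(u)/c$ for all $t,u$.

$(H_4)$ The affine hull of $D$ is dense in $H$.

The model case is $B(t,y)=\partial\psi(t,y,\cdot)$, with $\psi$ convex in its last variable and

$$
L(t,y,u,v)=\psi(t,y,v)-\psi(t,y,u). \tag{2.1}
$$

Here $(H_1)$ and $(H_2)$ hold if $0\le\psi(t,y,\cdot)\le\Phi$, $\psi$ is jointly sequentially lower semicontinuous for the weak topology, and $\psi(\cdot,\cdot,v)$ is continuous for $v\in D$.

For $\kappa>0$, the compact set $\mathcal R_\kappa$ of *relaxed controls* consists of the measures $m$ on $I\times Y$ such that

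$$
m\ge dt\otimes\nu,\qquad m(\cdot\times Y)\le\kappa\,d\lambda .
$$

Problem (1.1), with $A$ standing for the $\nu$-integral of the operators, corresponds to

$$
m=dt\otimes\nu+d\rho(t)\,\delta_{y_1(t)}+dt\,\delta_{y_2(t)}. \tag{2.2}
$$

Fix $u_0\in\overline D$. A *solution for $m$* is a map $u\in\mathcal C(I,H)$ with $u(0)=u_0$ such that, for all $v\in D$ and $s<t$,

$$
\tfrac12\|u(t)-v\|^2-\tfrac12\|u(s)-v\|^2\le\int_{]s,t]\times Y}L(r,y,u(r),v)\,dm(r,y).
$$

By $(H_1)$, this holds for every strong solution, that is, whenever $u(t)=u_0-\int_{[0,t]\times Y}\xi\,dm$ with $\xi$ integrable and $\xi(r,y)\in B(r,y)u(r)$ $m$-a.e. In the case (2.1), it is the usual evolution variational inequality.

A *schedule* is a measure $m=\sum_{k=1}^K\tau_k\delta_{(t_k,y_k)}$ with $\tau_k>0$ and $0<t_1<\dots<t_K\le T$. Its *product* is the step function that equals $u_0$ before $t_1$ and takes, from $t_k$ until the next step, the value

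$$
u_k=J^{B(t_k,y_k)}_{\tau_k}u_{k-1}.
$$

Every measure on $I\times Y$ is a limit of schedules.

**Theorem 2.1.** *The following assertions are equivalent.*

(a) *The clock $\rho$ satisfies* (C).

(b) *For every admissible system, every $u_0\in\overline D$ and every $\kappa$, each $m\in\mathcal R_\kappa$ has exactly one solution $u_m$, and $m\mapsto u_m$ is continuous from $\mathcal R_\kappa$ to $\mathcal C(I,H)$.*

(c) *For every admissible system, every $u_0\in\overline D$ and every $\kappa$, the products of any sequence of schedules converging to some $m\in\mathcal R_\kappa$ converge uniformly on $I$.*

*When they hold, the limit in* (c) *is $u_m$. When* (a) *fails,* (b) *and* (c) *fail for a system of subdifferentials with $D$ dense in $H$.*

*Proof.* In Parts 1 and 2, $m$ is any measure on $I\times Y$ with $m(\{t\}\times Y)=0$ for all $t$, and $b(t)=m([0,t]\times Y)$.

Call $(u,\zeta)$ a *generalized solution* if $u:I\to H$ is bounded and weakly continuous outside a countable set, $\zeta:I\to[0,+\infty[$, $u(0)=u_0$, $\zeta(0)=0$, and

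$$
\tfrac12\|u(t)-v\|^2+\zeta(t)\le\tfrac12\|u(s)-v\|^2+\zeta(s)+\int_{]s,t]\times Y}L(r,y,u(r),v)\,dm \tag{2.3}
$$

for all $v\in D$ and $s<t$.

**Part 1: Weak limits of products.** Let schedules $m_n$ converge to $m$, and let $u^n$ be their products. We show that, along a subsequence,

$$
u^n(t)\rightharpoonup u(t),\qquad\tfrac12\|u^n(t)-u(t)\|^2\to\zeta(t)\qquad(t\in I),
$$

where $(u,\zeta)$ is a generalized solution.

By $(H_1)$, every step satisfies

$$
\tfrac12\|u_k-v\|^2-\tfrac12\|u_{k-1}-v\|^2+\tfrac12\|u_k-u_{k-1}\|^2\le\tau_kL(t_k,y_k,u_k,v). \tag{2.4}
$$

The functions $b_n(t)=m_n([0,t]\times Y)$ converge uniformly to $b$ by Lemma 1.2, so the largest step tends to $0$. Take $v=v_0$ in (2.4). By $(H_2)$, the numbers $x_k=1+\|u_k-v_0\|^2$ satisfy $x_k\le x_{k-1}+C\tau_kx_k$. Hence $x_k\le e^{2C\tau_k}x_{k-1}$ for large $n$. All $u^n$ therefore take values in one closed ball $\mathbb B$, which is compact and metrizable in the weak topology.

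For $v\in D$, let $C_v$ be a positive upper bound of $L(\cdot,\cdot,\cdot,v)$ on $I\times Y\times\mathbb B$. The functions

$$
p_n^v(t)=\tfrac12\|u^n(t)-v\|^2-C_vb_n(t) \tag{2.5}
$$

are nonincreasing. Pass to a subsequence along which they converge pointwise for every $v$ in a countable dense subset $D_0$ of $D$. Then $\langle u^n(t),v-v'\rangle$ converges for $v,v'\in D_0$. By $(H_4)$, $u^n(t)$ has a weak limit $u(t)$. Since $\|u^n(t)-v\|$ converges for $v\in D_0$, the limit $\zeta(t)$ exists too.

Let $N$ be the countable set of discontinuities of the functions $\lim_np_n^v$, $v\in D_0$. Then $u$ is weakly continuous outside $N$, and Lemma 1.2 gives

$$
u^n(t_n)\rightharpoonup u(t)\quad\text{whenever }t_n\to t\notin N. \tag{2.6}
$$

Let $\hat m_n$ be the image of $m_n$ under $(t,y)\mapsto(t,y,u^n(t))$. We may assume that $\hat m_n\to\hat m$ on $I\times Y\times\mathbb B$. The marginal of $\hat m$ on $I\times Y$ is $m$. By Lemma 1.1 and (2.6), every $(t,y,z)\in\operatorname{supp}\hat m$ with $t\notin N$ has $z=u(t)$. As $m(N\times Y)=0$, $\hat m$ is the image of $m$ under $(t,y)\mapsto(t,y,u(t))$. Summing (2.4) over $s<t_k\le t$ and applying Lemma 1.1 yields (2.3).

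**Part 2: A sufficient property.** For a generalized solution and a time $s$ with $u(s)\in D$, put

$$
G(s,t)=\int_{]s,t]\times Y}L^+(r,y,u(r),u(s))\,dm .
$$

This is finite, continuous and nondecreasing in $t$. Consider the following property.

(P) *For every generalized solution, $u(s)\in D$ for a.e. $s$, and no nonzero singular measure $\mu$ on $]0,T]$ satisfies $\mu(]s,t])\le G(s,t)$ for a.e. $s$ and all $t>s$.*

We show that under (P) there is exactly one solution for $m$, and that the products $u^n$ converge to it uniformly.

*The defect $\zeta$ vanishes.* Let $(u,\zeta)$ be a generalized solution. Taking $s=0$ in (2.3) shows that $\zeta$ is bounded. Choosing moreover $v$ close to $u_0$, we see that $\zeta(t)\to0$ and $u(t)\to u_0$ as $t\downarrow0$. For a.e. $s$ we may take $v=u(s)$, which gives

$$
\zeta(t)-\zeta(s)+\tfrac12\|u(t)-u(s)\|^2\le\int_{]s,t]\times Y}L(r,y,u(r),u(s))\,dm\le G(s,t). \tag{2.7}
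$$

Apply Lebesgue's differentiation theorem to a countable dense subset of $\mathcal C(Y)$. For a.e. $s$, the measures $h^{-1}m|_{]s,s+h]\times Y}$ converge, as $h\downarrow0$, to a measure $\delta_s\otimes m_s$. If $u$ is weakly continuous at $s$, their images under $(r,y)\mapsto(r,y,u(r))$ converge to $\delta_s\otimes m_s\otimes\delta_{u(s)}$. By Lemma 1.1, (2.7) and $(H_1)$,

$$
\limsup_{h\downarrow0}\frac{\zeta(s+h)-\zeta(s)}h\le\int_YL(s,y,u(s),u(s))\,dm_s(y)\le0\quad\text{for a.e. }s.
$$

Now let $Z(t)=\sup_{[0,t]}\zeta$. This function is nondecreasing, $Z(0+)=0$, and

$$
Z(t)-Z(s)\le\sup_{s<r\le t}(\zeta(r)-\zeta(s))^+ .
$$

Hence $Z'=0$ a.e., and $Z(t)-Z(s)\le G(s,t)$ for a.e. $s$ and all $t>s$. Define $\mu(]s,t])=Z(t+)-Z(s+)$, with $Z(T+)=Z(T)$. This measure is singular, and it satisfies the inequality in (P) because $G$ is continuous in $t$. So $\mu=0$, and $\zeta\equiv0$.

*Uniqueness.* Let $(u,0)$ and $(\tilde u,0)$ be generalized solutions. Average their inequalities (2.3) and use the concavity of $L$. The parallelogram identity shows that

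$$
\Big(\tfrac12(u+\tilde u),\ \tfrac18\|u-\tilde u\|^2\Big)
$$

is a generalized solution. Its defect vanishes, so $u=\tilde u$.

*Continuity.* Let $t_0>0$ and $\varepsilon>0$. Property (P), applied to $\mu=\varepsilon\delta_{t_0}$, provides $s<t_0$ with $u(s)\in D$ and $G(s,t_0)<\varepsilon$. By (2.7), $\|u(t)-u(s)\|^2<2\varepsilon$ for all $t$ near $t_0$. Thus $u$ is continuous, and $u(I)\subset\overline D$. With Part 1, this proves existence and uniqueness of the solution.

*Uniform convergence.* By Part 1 and uniqueness, $u^n(t)\to u(t)$ strongly for every $t$. Lemma 1.2, applied to (2.5), shows that $\|u^n(\cdot)-v\|\to\|u(\cdot)-v\|$ uniformly for each $v\in D$. Cover the compact set $u(I)$ by finitely many balls of radius $\varepsilon$ centered in $D$. It follows that $\limsup\|u^n-u\|_\infty\le2\varepsilon$.

**Part 3: (a) implies (b) and (c).** Let $m\in\mathcal R_\kappa$, and let $(u,\zeta)$ be a generalized solution. The function $L(t,y,u(t),v_0)$ is bounded above, and its $m$-integral is bounded below by (2.3). It is therefore integrable for $m$, and hence for $dt\otimes\nu$. By $(H_3)$,

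$$
\int_0^T\Phi(u(s))\,ds<+\infty .
$$

By $(H_2)$, $G(s,t)\le C(1+\Phi(u(s)))(\lambda(t)-\lambda(s))$. A measure $\mu$ as in (P) thus has $M\mu\le C(1+\Phi(u))$ a.e., and (C) forces $\mu=0$. So (P) holds, which gives unique solvability and (c).

If $m_n\to m$ in $\mathcal R_\kappa$, choose a schedule within $1/n$ of $m_n$ whose product is within $1/n$ of $u_{m_n}$. These schedules converge to $m$. Hence $u_{m_n}\to u_m$, and (b) follows.

**Part 4: The counterexample.** Suppose that (C) fails. After restriction and normalization, there is a probability measure $\mu$ with compact support $F\subset\,]0,T]$ such that $|F|=0$ and $\int M\mu<+\infty$. The construction divides a unit vector into packets indexed by $q\in\,]0,1]$. Before time $r(q)$, packet $q$ is rotated through as many orthogonal directions as we please, while the time integral of the energy stays bounded.

*The rotations.* In Lemma 1.4, put $R_j=2^jR_0$ and $a_j=a_{R_j}$. Then $\sum_jR_j|E_{R_j}|\le2\int M\mu$. Since the sets $E_{R_j}$ are closed, we can choose $1/R_0\ge\eta_0>\eta_1>\dots>0$ so that

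$$
U_j=\{s\in I:\operatorname{dist}(\lambda(s),\lambda(E_{R_j}))\le\eta_j\}\quad\text{satisfies}\quad\sum_jR_j|U_j|<+\infty. \tag{2.8}
$$

Let $\chi_j$ be smooth and nondecreasing, equal to $0$ on $]-\infty,-\eta_j]$ and to $\pi/2$ on $[-\eta_{j+1},+\infty[$. For $\sigma\in[0,\lambda(T)]$, put $\theta_j(\sigma,q)=\chi_j(\sigma-a_j(q))$. For each $q$, the angles $\theta_0,\theta_1,\dots$ pass from $0$ to $\pi/2$ one after another. By Lemma 1.4(2),

$$
\int_0^1\partial_\sigma\theta_j(\sigma,q)\,dq\le\frac\pi2R_j. \tag{2.9}
$$

Let $K$ be a Hilbert space with orthonormal basis $(e_j,\hat e_j)_{j\ge0}$, and let $H=L^2(]0,1],K)$. Vectors of $K$ are regarded as constant functions. Define smooth $H$-valued maps by

$$
\xi_j=\partial_\sigma(\cos\theta_j\,e_j+\sin\theta_j\,e_{j+1}),\qquad\hat\xi_j=\partial_\sigma(\cos\theta_j\,e_j+\sin\theta_j\,\hat e_j),
$$

$$
w_n(\sigma)=e_0+\int_0^\sigma\Big(\sum_{j<n}\xi_j+\hat\xi_n\Big),\qquad n\ge1 .
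$$

For each $q$, the unit vector $w_n(\sigma)(q)$ turns successively through $e_0,e_1,\dots,e_n,\hat e_n$, and its coordinates stay in $[0,1]$. Thus $W_n=w_n\circ\lambda$ satisfies $W_n(0)=e_0$ and $W_n(T)=\hat e_n$.

*The system.* Put

$$
\psi_n(\sigma,v)=\sum_{j<n}\langle-\xi_j(\sigma),v\rangle^++\langle-\hat\xi_n(\sigma),v\rangle^+,\qquad\psi_\infty(\sigma,v)=\sum_{j\ge0}\langle-\xi_j(\sigma),v\rangle^+,
$$

$$
\Phi(v)=\sum_{j\ge0}\Big(\max_\sigma\langle-\xi_j(\sigma),v\rangle^++\max_\sigma\langle-\hat\xi_j(\sigma),v\rangle^+\Big).
$$

Each vector occurring in $\psi_n(\sigma,\cdot)$ is orthogonal to $w_n(\sigma)$. Therefore

$$
\psi_n(\sigma,w_n(\sigma))=0,\qquad\psi_n(\sigma,v)\ge\langle-w_n'(\sigma),v\rangle,\qquad-w_n'(\sigma)\in\partial\psi_n(\sigma,\cdot)(w_n(\sigma)). \tag{2.10}
$$

By (2.9), the $j$th term of $\Phi(W_n(s))$ is at most $\pi R_j$, and it vanishes if the $e_j$-coordinate of $W_n(s)$ is zero. For $j\ge1$, that coordinate can be nonzero only if $a_{j-1}(q)-\eta_{j-1}<\lambda(s)<a_j(q)$ for some $q$. Lemma 1.4 then gives $s\in U_{j-1}$. By (2.8),

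$$
\int_0^T\Phi(W_n(s))\,ds\le\Gamma:=\pi R_0T+\pi\sum_{j\ge1}R_j|U_{j-1}|<+\infty\quad\text{for all }n. \tag{2.11}
$$

The integrand is continuous, since only the terms with $j\le n$ contribute.

Choose $\varepsilon\in\,]0,1]$ with $2\varepsilon\Gamma<1/25$. Take $Y=\{-1,0\}\cup\{1/n:n\ge1\}$, $\nu=\delta_{-1}$, and the system (2.1) with

$$
\psi(t,-1,\cdot)=\varepsilon\Phi,\qquad\psi(t,1/n,\cdot)=\psi_n(\lambda(t),\cdot),\qquad\psi(t,0,\cdot)=\psi_\infty(\lambda(t),\cdot).
$$

We have $0\le\psi\le\Phi$, and $\Phi$ is convex and lower semicontinuous. The summands of $\psi_n$ and $\psi_\infty$ are nonnegative and jointly sequentially continuous for the weak topology, so $\psi$ is sequentially lower semicontinuous. For $v\in D$, the convergent series $\Phi(v)$ bounds the tails uniformly, so $\psi(\cdot,\cdot,v)$ is continuous. Hypothesis $(H_3)$ holds with $v_0=0$ and $c=1/\varepsilon$. Finally, $D$ contains all functions with finitely many nonzero coordinates, so it is dense. The system is admissible.

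Take $u_0=e_0$ and

$$
m_n=dt\otimes\delta_{-1}+d\lambda\otimes\delta_{1/n}\ \longrightarrow\ m_\infty=dt\otimes\delta_{-1}+d\lambda\otimes\delta_0\quad\text{in }\mathcal R_2 .
$$

*Failure of* (c). Fix $n$ and a partition $(s_k)$ of $I$, and write $\Delta s_k$, $\Delta\lambda_k$ for the increments. In $]s_{k-1},s_k]$, take a step of size $\Delta s_k$ with control $-1$, followed at time $s_k$ by a step of size $\Delta\lambda_k$ with control $1/n$. By (2.10), the second resolvent maps

$$
W_n(s_k)-\Delta\lambda_k\,w_n'(\lambda(s_k))=W_n(s_{k-1})+O\big((\Delta\lambda_k)^2\big)
$$

to $W_n(s_k)$. Using (2.4) for the first step, the distance $d_k$ between the product and $W_n$ at time $s_k$ satisfies

$$
d_k\le\big(d_{k-1}^2+2\varepsilon\,\Delta s_k\,\Phi(W_n(s_{k-1}))\big)^{1/2}+C_n(\Delta\lambda_k)^2 .
$$

By Lemma 1.3 and (2.11), the terminal value lies within $1/5$ of $\hat e_n$ if the partition is fine enough. Choose such a partition, of mesh at most $1/n$, for each $n$. The schedules converge to $m_\infty$, but their terminal values are at mutual distance at least $\sqrt2-2/5>1$.

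*Failure of* (b). Let $u$ be a solution for $m_n$. On $]s_{k-1},s_k]$, use the test point $W_n(s_{k-1})$. Since $\|W_n\|=1$, the increment of $\frac12\|u-W_n\|^2$ is at most

$$
\varepsilon\Delta s_k\Phi(W_n(s_{k-1}))+\int_{s_{k-1}}^{s_k}\big[\psi_n(\lambda,W_n(s_{k-1}))-\psi_n(\lambda,u)\big]d\lambda-\langle u(s_k),W_n(s_k)-W_n(s_{k-1})\rangle .
$$

Sum over $k$ and refine the partition. By (2.10) and (2.11),

$$
\tfrac12\|u(T)-\hat e_n\|^2\le\varepsilon\Gamma+\int_0^T\big[\langle-w_n'(\lambda),u\rangle-\psi_n(\lambda,u)\big]d\lambda\le\varepsilon\Gamma .
$$

Terminal values for different $n$ are again more than $1$ apart. This contradicts (b). □

We next turn (C) into explicit tests.

**Proposition 2.2.** (i) *If* (C) *holds, then $\rho$ is absolutely continuous and*

$$
\int_0^t\frac{ds}{\lambda(t)-\lambda(s)}=+\infty\quad\text{for every }t\in\,]0,T].
$$

(ii) *Let $\rho$ be absolutely continuous, and put $\omega(h)=\sup_{|E|\le h}\int_E(1+\dot\rho)$. If $\int_0^Tdh/\omega(h)=+\infty$, then* (C) *holds. This is the case if $\exp(\varepsilon\dot\rho)\in L^1(I)$ for some $\varepsilon>0$.*

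(iii) *If $\rho$ is absolutely continuous and $\dot\rho$ is nondecreasing, the condition on $\omega$ in* (ii) *is equivalent to* (C).

*Proof.* (i) The singular part $\mu$ of $d\rho$ has $M\mu\le1$, so it must vanish. The divergence is (C) for $\mu=\delta_t$.

(ii) It suffices to consider a probability measure $\mu$ with compact null support in $]0,T]$. By Lemma 1.4(2)–(3), for $R\ge R_0$,

$$
1\le R\,|\lambda(E_R)|\le R\,\omega(|E_R|).
$$

Hence $|E_R|>h$ whenever $R<1/\omega(h)$, and

$$
\int_0^TM\mu\ge\int_{R_0}^\infty|E_R|\,dR\ge\int_0^T\Big(\frac1{\omega(h)}-R_0\Big)^+dh=+\infty .
$$

Under exponential integrability, Jensen's inequality gives $\omega(h)=O(h\log(1/h))$ as $h\downarrow0$.

(iii) Here $\omega(h)=\lambda(T)-\lambda(T-h)$, so (i) applies with $t=T$. □

For finitely many fixed operators, no domination between the operators has to be assumed. Say that a maximal monotone operator $A$ *has energy* $\Psi$ if $\Psi:H\to[0,+\infty]$ is proper, convex and lower semicontinuous, and some $L$ on $H\times\operatorname{dom}\Psi$ satisfies $(H_1)$ for $A$ together with

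$$
L(u,v)\le c\,(1+\|u\|^2+\Psi(v))-\Psi(u)/c. \tag{2.12}
$$

**Example 2.3.** Each of the following operators has an energy.

1. Let $A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous. Take $\Psi=\varphi^+$ and $L=\varphi(v)-\varphi(u)$. Inequality (2.12) holds because $\varphi$ has an affine minorant.
2. Let $V$ be reflexive and densely and continuously embedded in $H$, and let $1<p<\infty$. Let $\mathcal A:V\to V^*$ be monotone and hemicontinuous, with $\langle\mathcal Au,u\rangle\ge\|u\|_V^p/C-C$ and $\|\mathcal Au\|_{V^*}\le C(1+\|u\|_V^{p-1})$. For its realization $A$ in $H$, take $\Psi=\|\cdot\|_V^p$ and, with $c$ large,
$$
L(u,v)=\min\{\langle\mathcal Av,v-u\rangle,\ c(1+\Psi(v))-\Psi(u)/c\},
$$
with $\Psi=+\infty$ and $L=-\infty$ for $u\notin V$. Monotonicity and Young's inequality give the first inequality in $(H_1)$. Upper semicontinuity holds because the superlevel sets are bounded in $V$.
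3. Let the minimal section satisfy $\|A^0v\|\le C(1+\|v\|)$ on $\mathrm D(A)$, as in [1]. Then $\mathrm D(A)$ is closed and convex. With $\iota$ its indicator function, take $\Psi=\iota+\|\cdot\|^2$ and $L=\langle A^0v,v-u\rangle-\iota(u)$.

**Corollary 2.4.** *Let $A_1,\dots,A_N$ have energies $\Psi_i$, let $D=\bigcap_i\operatorname{dom}\Psi_i\ne\emptyset$, and let $u_0\in\overline D$. Consider partitions of $I$ with mesh tending to $0$.*

(i) *Assume $(H_4)$. Assign an index $i$ to each interval of each partition, and apply successively the factors $J_\tau^{A_i}$, where $\tau$ is the length of the interval. Suppose that, for all $t$ and $i$, the length assigned to $i$ in $[0,t]$ tends to $\int_0^ta_i$, where $a_i$ is measurable and $a_i\ge\varepsilon>0$. Then the products converge uniformly to the unique solution for $m=\sum_ia_i\,dt\otimes\delta_i$. The same holds with the semigroup factors $S_i(\tau)P_i$, where $P_i$ projects onto $\overline{\mathrm D(A_i)}$.*

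(ii) *Without $(H_4)$, apply $J_\tau^{A_N}\cdots J_\tau^{A_1}$ on each interval of length $\tau$. The products converge uniformly to the unique solution for $m=dt\otimes\sum_i\delta_i$.*

*If $A_i=\partial\varphi_i$, the limit in* (ii) *is the gradient flow of $\sum\varphi_i$, and the limit in* (i) *for constant $a_i$ is the gradient flow of $\sum a_i\varphi_i$.*

*Proof.* Take $Y=\{1,\dots,N\}$, $\Phi=\sum\Psi_i$ and $\rho=0$, and let $\nu$ be a small multiple of the counting measure. Then $(H_1)$–$(H_3)$ and (C) hold, so Theorem 2.1 gives (i) for resolvents.

A semigroup factor can be approximated, at the point where it is applied, by $(J^{A_i}_{\tau/l})^lJ^{A_i}_\eta$ with $l$ large and $\eta$ small. Place these steps in the same interval. By nonexpansiveness, we can make the total error and the total added duration tend to $0$. This proves the rest of (i).

For (ii), only Part 1 needs a change, since $(H_4)$ is used nowhere else. Let $P$ be the projection onto the closed affine hull of $D$. The argument there gives $Pu^n(t)\rightharpoonup u(t)$, property (2.6) for $Pu^n$, and a function $\zeta\ge0$ with

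$$
\tfrac12\|u^n(t)-v\|^2\to\tfrac12\|u(t)-v\|^2+\zeta(t)\qquad(v\in D).
$$

By (2.4), $\sum_k\|u_k-u_{k-1}\|^2$ is bounded independently of $n$. For each $\eta>0$, only boundedly many cycles contain a displacement larger than $\eta$, so their total duration tends to $0$. Consequently $\hat m=\sum_idt\otimes\delta_i\otimes p_t$, with probability measures $p_t$ on $\mathbb B$ that do not depend on $i$.

Let $z(t)$ be the barycenter of $p_t$. The support argument gives $Pz(t)=u(t)$ a.e. Jensen's inequality gives (2.3) with $z(r)$ in place of $u(r)$ under the integral. Then $(H_3)$ yields $z(t)\in D$ a.e., so $z=Pz=u$ a.e. Thus $(u,\zeta)$ is a generalized solution, and Parts 2 and 3 apply.

The last assertion holds because gradient flows satisfy the evolution variational inequality. □

**Remark 2.5.** Hypothesis $(H_4)$ cannot be removed from Theorem 2.1. Let $H=\mathbb R^2$, and let $Y$ be the unit circle with normalized arc length $\nu$. Put $\psi(y,v)=\frac12\|v-y\|^2$ on the line $\mathbb Ry$ and $\psi(y,v)=+\infty$ elsewhere. Then $(H_1)$–$(H_3)$ hold with $\Phi$ the indicator function of $\{0\}$, and the only solution for $dt\otimes\nu$ is $0$. Take $n^3$ equal steps $\tau=T/n^3$, turning $y$ by $\theta=2\pi/n^2$ each time. These schedules converge to $dt\otimes\nu$. However, $\|u_k\|=(\|u_{k-1}\|\cos\theta+\tau)/(1+\tau)$, so the terminal norm tends to $1-e^{-T}$.

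We end this section with two fixed operators, each running on its own clock.

**Theorem 2.6.** *Let $m=dt\otimes\delta_1+d\rho\otimes\delta_2$.*

(i) *Suppose that $d\rho=a\,dt$ with $a>0$ a.e., and that for some $\gamma>0$ and every interval $J\subset I$,*

$$
\Big|\Big\{s\in J:a(s)\ge\frac\gamma{|J|}\int_Ja\Big\}\Big|\ge\frac34|J|. \tag{2.13}
$$

*Let $A_1,A_2$ have energies whose common domain $D$ satisfies $(H_4)$, and let $u_0\in\overline D$. Then there is a unique solution for $m$, and the products of all sequences of schedules tending to $m$ converge to it uniformly.*

(ii) *If $d\rho$ and $dt$ are not equivalent, there are two closed nonnegative quadratic forms with dense common domain, an initial point in that domain, and schedules tending to $m$ whose products do not converge.*

By Chebyshev's inequality, every Muckenhoupt $A_p$ weight satisfies (2.13).

*Proof.* (i) We verify (P). For a generalized solution, put $g_i=1+\Psi_i(u)$. By (2.3) and (2.12), $g=g_1+ag_2$ is integrable, so $u\in D$ a.e. Moreover,

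$$
G(s,t)\le C\big[g_1(s)(t-s)+g_2(s)(\rho(t)-\rho(s))\big].
$$

Let $\mu$ satisfy the inequality in (P), and apply (2.13) to $J=\,]t-2h,t]$. The left half of $J$ contains a set of measure at least $h/2$ on which

$$
\mu(]t-h,t])\le G(s,t)\le C'h\,g(s).
$$

Averaging over that set gives $\mu(]t-h,t])\le2C'\int_{t-2h}^{t-h}g$. Sum over consecutive intervals and let $h\to0$. We obtain $\mu(]s,t])\le2C'\int_s^tg$ for $0<s<t$. So $\mu$ is absolutely continuous, and (P) holds.

(ii) Name the two clocks $\alpha$ and $\beta$ so that $\alpha(F)>0=\beta(F)$ for some compact set $F$. Fix $\varepsilon>0$ with $(2+3T)\varepsilon+\sqrt{2\varepsilon}\le1/2$. By the density theorem, some interval $J=\,]s,t]$ satisfies $\alpha(J)>0$ and $\alpha(J\setminus F)\le\varepsilon\alpha(J)$. A constant factor in a clock can be transferred to its form, so we may assume that $\alpha(J)=1$.

Choose $\eta_j\in\,]0,1]$ tending to $0$ such that

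$$
\sum_{j\ge1}(\alpha+\beta)\big(\{0<\operatorname{dist}(\cdot,F)<\eta_j\}\big)\le\varepsilon .
$$

Put $c_0=1$ and $c_j=\varepsilon2^{-j}\eta_j$ for $j\ge1$. On $\ell^2$, with basis $(e_j)_{j\ge0}$, define

$$
\mathfrak a(v)=\inf_{\theta\in\mathbb R}\sum_{j\ge0}\Big(\frac{v_j}{c_j}-\theta\Big)^2,\qquad\mathfrak b(v)=\sum_{j\ge1}\Big(\frac{v_j}{c_j}\Big)^2 .
$$

Only $\theta=\lim v_j/c_j$ can give a finite sum, so $\mathfrak a$ is quadratic. Both forms are lower semicontinuous by Fatou's lemma; for $\mathfrak a$, use the bound $|\theta|\le|v_0|+\sqrt{\mathfrak a(v)}$. Their common domain is the dense space $\operatorname{dom}\mathfrak b$, on which $\mathfrak a(v)=v_0^2+\mathfrak b(v)$. Attach $\mathfrak a/2$ to $\alpha$ and $\mathfrak b/2$ to $\beta$, and start at $e_0$.

*First schedules.* Approximate $\alpha,\beta$ by measures $\alpha_l,\beta_l$ with positive step densities. The corresponding gradient flow is $r\mapsto e^{-\alpha_l([0,r])}e_0$. Theorem 2.1 and a diagonal choice give schedules tending to $m$ whose products converge uniformly to $e^{-\alpha([0,\cdot])}e_0$. With $p=e^{-\alpha([0,s])}$, this limit equals $pe_0$ at time $s$ and $pe^{-1}e_0$ at time $t$.

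*Second schedules.* Consider the curve

$$
v(r)=e_0+\sum_{j\ge1}c_j\big(1-\operatorname{dist}(r,F)/\eta_j\big)^+e_j .
$$

It is $\varepsilon$-Lipschitz and stays within $\varepsilon$ of $e_0$. On $F$ we have $\mathfrak a(v)=0$. Outside $F$ the sum is finite, and $\mathfrak a(v)=1+\mathfrak b(v)$. Hence

$$
\int_J\mathfrak a(v)\,d\alpha+\int_J\mathfrak b(v)\,d\beta\le2\varepsilon .
$$

Divide $J$ into short intervals $J_k$. On each, take a step of size $\alpha(J_k)$ for $\mathfrak a/2$ and then one of size $\beta(J_k)$ for $\mathfrak b/2$, omitting steps of size zero. For the first step, choose $r_k\in J_k$ with $\alpha(J_k)\mathfrak a(v(r_k))\le\int_{J_k}\mathfrak a(v)\,d\alpha$. By the subgradient inequality, the step increases the squared distance to $v(r_k)$ by at most this amount. Treat the second step in the same way. The successive test points travel a total distance of at most $3T\varepsilon$. By Lemma 1.3, the resulting linear contraction sends $e_0$ to a point within $(2+3T)\varepsilon+\sqrt{2\varepsilon}\le1/2$ of $e_0$.

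Replace the steps of the first schedules in $J$ by these, with mesh tending to $0$. The new schedules still tend to $m$, and their values at time $t$ are asymptotically within $p/2$ of $pe_0$. Since $1-e^{-1}>1/2$, interlacing the two sequences proves (ii). □

## 3. A problem in control theory

In this section, we fix an admissible system, a point $u_0\in\overline D$ and a number $\kappa\ge1+\nu(Y)$. Let

$$
f_1:(I\times Y)^2\times H\to H,\qquad f_2:I\times Y\times H\to H
$$

be continuous, and $\ell$-Lipschitz in their last variable. For $m\in\mathcal R_\kappa$ and $w\in\mathcal C(I,H)$, define the continuous map

$$
h[m,w](t,y)=\int_{[0,t]\times Y}f_1(t,y,s,z,w(s))\,dm(s,z)+f_2(t,y,w(t)).
$$

We consider

$$
-dw(t)\in\int_Y\big(B(t,y)w(t)+h[m,w](t,y)\big)\,m(dt,dy),\qquad w(0)=u_0. \tag{3.1}
$$

Solutions are understood as in Section 2, with $L+\langle h[m,w](t,y),v-u\rangle$ in place of $L$. The control acts in the operators and in both perturbations. Taking $w=(u,x)$ in a product space gives coupled systems in which the operators may involve both components.

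**Theorem 3.1.** *Assume* (C). *Then* (3.1) *has a unique solution $w_m$ for each $m\in\mathcal R_\kappa$, and $m\mapsto w_m$ is continuous from $\mathcal R_\kappa$ to $\mathcal C(I,H)$.*

*Proof.* For $h\in\mathcal C(I\times Y,H)$, the operators $B+h$ form an admissible system with $L+\langle h,v-u\rangle$ and $\Phi+\|\cdot\|^2$. Let $\mathcal S(m,h)$ be the solution given by Theorem 2.1. Since $J_\tau^{B+h}x=J_\tau^B(x-\tau h)$, comparing products and passing to the limit gives

$$
\|\mathcal S(m,h)(t)-\mathcal S(m,\tilde h)(t)\|\le\kappa\int_0^t\max_y\|h(r,y)-\tilde h(r,y)\|\,d\lambda(r). \tag{3.2}
$$

We also have

$$
\|h[m,w](t,y)-h[m,\tilde w](t,y)\|\le\ell(1+\kappa\lambda(T))\max_{[0,t]}\|w-\tilde w\| .
$$

Put $Q=\kappa\ell(1+\kappa\lambda(T))$. For every $m$, the map $\mathcal T_mw=\mathcal S(m,h[m,w])$ is $\frac12$-Lipschitz for the norm $\max_te^{-2Q\lambda(t)}\|w(t)\|$. Its unique fixed point is $w_m$.

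Let $m_n\to m$. The maps $h[m_n,w_m]$ are equicontinuous, because the integrand is uniformly continuous and $m_n(\cdot\times Y)\le\kappa\,d\lambda$. They converge pointwise in norm to $h[m,w_m]$, since the integrand has compact range and $m$ has no atoms in time. Hence they converge uniformly. By (3.2) and Theorem 2.1(b), $\mathcal T_{m_n}w_m\to w_m$. In the weighted norm,

$$
\|w_{m_n}-w_m\|\le2\|\mathcal T_{m_n}w_m-w_m\|\to0. \qquad\square
$$

Let $\mathcal U\subset\mathcal R_\kappa$ be the set of measures (2.2) in which $\delta_{y_1(t)}$ and $\delta_{y_2(t)}$ are replaced by arbitrary measurable families of probability measures on $Y$. This set is compact. Since both clocks are nonatomic, the measures (2.2) with step functions $y_1,y_2$ are dense in it; see [23].

**Theorem 3.2.** *Assume* (C)*, and let $\mathcal J:\mathcal R_\kappa\times\mathcal C(I,H)\to\mathbb R$ be lower semicontinuous. Then $m\mapsto\mathcal J(m,w_m)$ attains its minimum on every nonempty closed subset of $\mathcal R_\kappa$. This applies to $\mathcal U$, and to the controls* (2.2) *with $(y_1,y_2)$ in a nonempty compact subset of $\mathcal C(I,Y)^2$. If $\mathcal J$ is continuous, the minimum over $\mathcal U$ equals the infimum over step controls.*

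*Proof.* By Theorem 3.1, $m\mapsto\mathcal J(m,w_m)$ is lower semicontinuous on the compact set $\mathcal R_\kappa$, and it is continuous if $\mathcal J$ is. The measure (2.2) depends continuously on $(y_1,y_2)\in\mathcal C(I,Y)^2$. All assertions now follow from compactness and density. □

**Remark 3.3.** Condition (C) cannot be weakened here, even for $f_1=f_2=0$. If it fails, take the system of Part 4 and the compact set $\{m_n:1\le n\le\infty\}$. Either one of these controls has no unique solution, or the points $u_{m_n}(T)$, $n<\infty$, are more than $1$ apart. In the second case, $u_{m_\infty}(T)$ is at positive distance from $X=\{u_{m_n}(T):n_0\le n<\infty\}$ for some $n_0$. The continuous cost $\int y^+\,dm+\operatorname{dist}(u(T),X)$ then has infimum $0$, which is not attained.
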